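\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\bP}{\mathbf P}
\newcommand{\bM}{\mathbf M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bW}{\mathbf W}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Smooth Solutions of Master and Bellman Equations\\ with Controlled Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

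\begin{abstract}
In this paper, we consider mean field games and mean field type control problems in which the control enters the volatility of the common noise as well as that of the idiosyncratic noise. We prove that the master equation and the Bellman equation have classical solutions on every time interval, infinitely differentiable in the state and the measure, and that the optimal control is a smooth Lipschitz feedback. The volatility may degenerate, and the costs may be non-separable and non-quadratic. We assume that the costs are smooth and displacement monotone (respectively, convex), strongly so in the control. We also assume that the drift and the volatility are affine functions of the control alone, with a structure condition that keeps the optimal volatility bounded. The main step is a uniform integrability property of the Jacobian flow, which upgrades its Hilbert space estimate to $L^p$ for every finite $p\ge2$.
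\end{abstract}

\noindent Subject Classification: 35R15, 49N80, 91A16, 93E20, 60H30.

\section{Introduction}

Global classical solutions of mean field master equations are well understood when only the drift is controlled. We refer to Cardaliaguet-Delarue-Lasry-Lions \cite{CDLL} and Carmona-Delarue \cite{CD}. Under convexity, or the displacement monotonicity introduced by Ahuja \cite{Ah}, we refer to Gangbo-M\'esz\'aros-Mou-Zhang \cite{GMMZ}, Bansil-M\'esz\'aros-Mou \cite{BMM}, Bensoussan-Graber-Yam \cite{BGY} and Jackson-M\'esz\'aros \cite{JM}.

Less is known when the volatility is controlled. Bensoussan-Huang-Yam \cite{BHY} embed the mean field type control problem into a Hilbert space, derive its forward-backward stochastic differential equations (FBSDEs), and solve them by convexity. Bensoussan-Huang-Tang-Yam \cite{BHTY} construct the Jacobian flow in $L^2$ and study the Bellman and master equations, without common noise. Li-Yu \cite{LY} obtain classical solutions for finite dimensional linear-convex problems, and Jackson-Tangpi \cite{JT} treat equilibria of displacement monotone games. Mou-Zhang-Zhou solve the master equation globally for separable Lasry-Lions monotone games without common noise \cite{MZZ1}. They also solve it locally in time with a nondegenerate idiosyncratic noise and an \emph{uncontrolled} common noise \cite{MZZ2}. When the common noise is controlled, the Bellman equation is nonlinear in the second derivative with respect to the measure; Pham-Wei \cite{PW} treat it in the viscosity sense. We know of no global classical solvability result in this case, apart from explicitly solvable models such as the linear-quadratic one.

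We here prove such a result. Under Assumptions (A1)-(A4) of Section~\ref{sec:3}, the master equation with controlled common noise has a unique classical solution for every horizon. This solution and the equilibrium feedback are smooth of all orders in the state and the measure (Theorem~\ref{thm:master}). The value function of the convex control problem is a smooth solution of its Bellman equation (Theorem~\ref{thm:bellman}). We need no ellipticity and no smallness, and the cost may depend on the joint law of the state and the control. We do need smooth monotone costs, dynamics affine in the control, and a structure condition that bounds the optimal volatility. In contrast with \cite{BHY}, our volatility has no explicit dependence on the state or the measure.

The difficulty is the following. Monotonicity bounds the first derivative $u$ of the optimal control in $L^2$ only. The equation for the second derivative has a source of size $|u|^2$. Since $u$ is a martingale integrand, a short time interval does not give a contraction that could improve its integrability. We expand $u$ in a Neumann series and show that each term is close to a process which is insensitive to a resampling of the noise. It follows that $|u|^2$ is uniformly integrable, uniformly over all initial data. This gives the missing smallness on short intervals. We use it twice: for $L^p$ estimates, and for a Lipschitz bound on the Hessian.

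The device of driving all initial points by one Wiener process is taken from \cite{BHY}, and the $L^2$ solvability in Section~\ref{sec:4} is in the spirit of \cite{BHY,BHTY,JT}. Recovering measure derivatives from finite dimensional restrictions follows Gangbo-M\'esz\'aros \cite{GM}. Resampling on intervals is the decoupling of Geiss-Ylinen \cite{GY}. The passage from small oscillation to $L^p$ bounds is modelled on the theory of equations with VMO coefficients; see Krylov \cite{Kr}.

The plan of the article is as follows. Section~\ref{sec:2} fixes notations, and Section~\ref{sec:3} formulates the problem. Section~\ref{sec:4} solves the FBSDEs and bounds the volatility. Section~\ref{sec:5} contains the estimates for the Jacobian flow, and Section~\ref{sec:6} the regularity of the decoupling field. The master equation is solved in Section~\ref{sec:7}, and the control problem in Section~\ref{sec:8}.

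\section{Problem Setting and Notations}\label{sec:2}

\subsection{Wasserstein space and derivatives of functionals}

Let $\mathcal P_2(\R^n)$ be the space of probability measures with a second moment, with Wasserstein distances $W_1\le W_2$, and let $|m|_1:=\int|y|\,dm(y)$. Consider a function $\Phi(x,m)$, where $x$ collects all its Euclidean variables. Continuity refers to $W_2$, while \emph{Lipschitz} refers to $|x-x'|+W_1(m,m')$. We say that $\Phi$ has \emph{linear growth} if $|\Phi|\le C(1+|x|+|m|_1)$.

The Lions derivative $\partial_m\Phi(x,m)(y)$, written $D_y\frac{d\Phi}{d\nu}(x,m)(y)$ in \cite{BHY}, is a continuous function of linear growth such that
\begin{equation}\label{lions}
\Phi(x,\cL Y')-\Phi(x,\cL Y)=\int_0^1\E\big[\partial_m\Phi(x,\cL Y_\tau)(Y_\tau)(Y'-Y)\big]d\tau,\qquad Y_\tau:=Y+\tau(Y'-Y),
\end{equation}
for all square integrable $Y,Y'$. Such a function is unique. A derivative of order $k$ is obtained by applying $k$ operations, each of which is a Euclidean derivative or $\partial_m$. We use the following classes.
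\begin{itemize}
\item $\Phi\in\cS^k$ if $\Phi$ and its derivatives of order at most $k$ are Lipschitz. Those of order $1,\dots,k$ are then bounded. We set $\cS^\infty:=\bigcap_k\cS^k$.
\item $\Phi\in\mathcal C$ if all derivatives of positive order exist, are continuous and have linear growth, and $D_x\Phi\in\cS^\infty$.
\end{itemize}
For functions depending on time, the constants are required to be uniform in time. If $\Phi$ is continuous in time and one of its first derivatives is equicontinuous in the other variables, then that derivative is jointly continuous. This follows from the Arzel\`a-Ascoli theorem and the uniqueness of derivatives.

\subsection{Finitely supported measures}

Let $I\ni0$ be a finite set of \emph{labels}, with weights $\theta_i\ge0$, $\sum_i\theta_i=1$ and $\theta_0=0$. For points $y=(y_i)_{i\in I}$ we put $m^y:=\sum_i\theta_i\delta_{y_i}$. Let $a$ be a list of $|a|$ scalar coordinates of $y$, let $\partial^a$ be the corresponding derivative, and let $S(a)$ be the set of labels occurring in $a$. We define
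\[
\theta^a_i:=\prod_{l\in S(a)\setminus\{i\}}\theta_l .
\]
For every $S\subset I$,
\begin{equation}\label{weights}
\sum_l\theta_l\prod_{k\in S\setminus\{l\}}\theta_k\le(1+\#S)\prod_{k\in S}\theta_k .
\end{equation}
For $\Phi(x,m)$ defined on finitely supported measures, we set
\[
\phi(y):=\Phi(y_0,m^y),\qquad \Psi_\epsilon(x,m,y_1):=\epsilon^{-1}D_{y_1}\big[\Phi(x,(1-\epsilon)m+\epsilon\delta_{y_1})\big].
\]
For $\iota\in\{0,1\}$ we consider the following bound, with $C$ independent of $(I,\theta)$:
\begin{equation}\label{atomic}
|\partial^a\phi(y)|\le C\theta_0^a\Big(1+|y_0|+|m^y|_1+\sum_{l\in S(a)}|y_l|\Big)^{\iota}.
\end{equation}
The following lemma is proven in Appendix~\ref{app}.

\begin{lemma}\label{lem:atomic}
(i) Suppose that each $\phi$ is $C^1$ and satisfies \eqref{atomic} for $|a|=1$. Suppose also that $D_x\Phi$ and $\Psi_\epsilon$ are uniformly continuous on bounded sets, uniformly in $\epsilon$. Then $\Phi$ extends to $\mathcal P_2$ with continuous first derivatives, and $\partial_m\Phi=\lim_{\epsilon\to0}\Psi_\epsilon$.

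(ii) Suppose that \eqref{atomic} holds for the weak derivatives with $1\le|a|\le k+1$, each $\phi$ being continuous. Then $\Phi$ extends to $\mathcal P_2$, and its derivatives of order $1,\dots,k$ exist, are continuous and have linear growth. If $\iota=0$, then $\Phi\in\cS^k$.
\end{lemma}

\subsection{Wiener process and filtrations}

Let $w=(w_1,\dots,w_N)$ be a Wiener process and $0\le N_0\le N$. The components $j\le N_0$ form the common noise and live on $\Omega^0$. The others form the idiosyncratic noise and live on $\Omega^1$. Each of $\Omega^0,\Omega^1$ is the product of a Wiener space and a standard atomless space known at time $0$, with filtrations $\F^0_s,\F^1_s$. We work on $\Omega^0\times\Omega^1$, with $\mathbb P=\mathbb P^0\otimes\mathbb P^1$ and the completed product filtration $\F_s$.

We write $\E_s:=\E[\,\cdot\,|\F_s]$, and $\E^1,\cL^1$ for the expectation and the law in $\omega^1$ alone. The operators $\E_s$ and $\E^1$ commute. A bar denotes a copy with the same $\omega^0$ and an independent $\bar\omega^1$, which is integrated by $\bar\E^1$.

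\subsection{Hilbert spaces}

A \emph{configuration} consists of a time $t$, weighted labels $(I,\theta)$, and initial states $Y_i\in L^2(\F_t;\R^n)$. It is \emph{deterministic} if the $Y_i=y_i$ are constants. All labels are driven by the same $w$. The labels of positive weight give the space $\mathcal H_m$ of \cite{BHY} for a finitely supported $m$, and those of weight zero are test players. For a family $\phi=(\phi_i)_{i\in I}$ we set
\[
\av{\phi}:=\sum_i\theta_i\E^1\phi_i,\qquad \phi_i^\sharp:=|\phi_i|+\av{|\phi|}.
\]
The laws $\sum_i\theta_i\cL^1\phi_i$ and $\sum_i\theta_i\cL^1\phi'_i$ are at $W_1$-distance at most $\av{|\phi-\phi'|}$.

Let $\mu:=ds+\delta_T$ on $[t,T]$. For a process $\zeta$ we define
\[
[\zeta]^2:=\int|\zeta|^2d\mu,\quad |\zeta|_t^2:=\E_t[\zeta]^2,\quad \|\zeta\|_p:=\big\|[\zeta]\big\|_{L^p},\quad \|\zeta\|_{p,\infty}:=\Big\|\esssup_{\mu}|\zeta|\Big\|_{L^p}.
\]
Jensen's inequality in the future of $\omega^1$ and Minkowski's inequality in its past give
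\begin{equation}\label{mink}
|\av{\zeta}|_t\le\av{|\zeta|_t}.
\end{equation}
Likewise $\|\av\zeta\|\le\sum_i\theta_i\|\zeta_i\|$ for the norms $\|\cdot\|_p$ and $\|\cdot\|_{p,\infty}$. Constants $C$ may depend on the data, on exponents and on orders of derivatives, but \emph{never on the configuration}.

\section{Formulation of the Problem}\label{sec:3}

\subsection{The game and the assumptions}

Controls are adapted square integrable processes with values in $\R^d$. We write $z=(x,v)$. For $\rho\in\mathcal P_2(\R^{n+d})$, we denote its first marginal by $m$. The state follows
\begin{equation}\label{state}
X(s)=Y+\int_t^sf(r)v(r)\,dr+\sum_{j=1}^N\int_t^s\sigma^j(v(r),r)\,dw_j(r),\qquad \sigma^j(v,s):=\sigma^j_0(s)+\sigma_1^j(s)v.
\end{equation}
Given an $\F^0$-adapted flow $\rho(s)$, a player minimizes
\begin{equation}\label{cost}
\E\Big[\int_t^Tg(X(s),v(s),\rho(s),s)\,ds+g_T(X(T),m(T))\Big].
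\end{equation}
An \emph{equilibrium} is a control which is optimal for the flow $\rho(s)=\cL^1(X(s),v(s))$ that it generates. We often omit the time argument. Our assumptions are the following.

\medskip\noindent\textbf{(A1)} The coefficients $f,\sigma_1^j:[0,T]\to\R^{n\times d}$ and $\sigma_0^j:[0,T]\to\R^n$ are continuous.

\smallskip\noindent\textbf{(A2)} The functions $g(z,\rho,s)$ and $g_T(x,m)$ are continuous and belong to $\mathcal C$.

\smallskip\noindent\textbf{(A3)} There is $\lambda>0$ such that, for all square integrable $Z=(X,v)$ and $Z'=(X',v')$,
\begin{align*}
\E\big[(D_zg(Z,\cL Z,s)-D_zg(Z',\cL Z',s))\cdot(Z-Z')\big]&\ge\lambda\E|v-v'|^2,\\
\E\big[(D_xg_T(X,\cL X)-D_xg_T(X',\cL X'))\cdot(X-X')\big]&\ge0.
\end{align*}

\noindent\textbf{(A4)} The control splits as $v=(\alpha,\beta)$, where $\alpha$ may be absent, and each $\sigma^j$ depends on $v$ only through $\beta$. The function $D_\beta g(x,\alpha,0,\rho,s)$ is bounded as $\rho$ ranges over the measures carried by $\{\beta=0\}$. Moreover, either $fv$ depends only on $\alpha$, or $D_xg$ and $D_xg_T$ are bounded.

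\medskip
For instance, (A4) holds if the drift is $\alpha$, the volatility matrix is $\sigma_0+\beta$, and $g=g_1(x,\alpha,m)+g_2(\beta)$.

As observed in \cite{GMMZ}, (A3) implies
\begin{equation}\label{convex}
e\cdot D_z^2g\,e\ge\lambda|e^v|^2\quad\text{for } e=(e^x,e^v),\qquad D_x^2g_T\ge0 .
\end{equation}
Indeed, let $Z,Z'$ take two given values on an event of probability $\epsilon$ and agree elsewhere, divide by $\epsilon$, and let $\epsilon\to0$.

\subsection{The master equation}

For a function $\Phi(x,m)$, with $z'=(x',v')$ and $z''=(x'',v'')$, we define
\begin{align*}
\mathcal A^{v,\rho}\Phi:={}&D_x\Phi\cdot fv+\frac12\sum_{j\le N}D_x^2\Phi[\sigma^j(v),\sigma^j(v)]+\sum_{j\le N_0}\int\partial_mD_x\Phi(x')[\sigma^j(v),\sigma^j(v')]\,d\rho(z')\\
&+\int\Big(\partial_m\Phi(x')\cdot fv'+\frac12\sum_{j\le N}D_{x'}\partial_m\Phi(x')[\sigma^j(v'),\sigma^j(v')]\Big)d\rho(z')\\
&+\frac12\sum_{j\le N_0}\iint\partial_m^2\Phi(x',x'')[\sigma^j(v'),\sigma^j(v'')]\,d\rho(z')d\rho(z'').
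\end{align*}
We use It\^o's formula \cite[Vol.~II, Section 4.3]{CD} in the following form. Suppose that the derivatives of $\Phi$ of order one and two are continuous with linear growth. Let $(X,v)$ and $(X',v')$ solve \eqref{state} with bounded volatilities, and let $\rho(s)=\cL^1(X'(s),v'(s))$. Then
\[
\Phi(X(s),m(s))-\int_t^s\mathcal A^{v(r),\rho(r)}\Phi(X(r),m(r))\,dr
\]
is a martingale. If $\Phi$ depends on time and $\partial_t\Phi$ is continuous, one adds $\partial_t\Phi$ to the integrand.

The master equation for $U(x,m,t)$ and $\hat v(x,m,t)$ is
\begin{equation}\label{master}
\left\{\begin{aligned}
&\partial_tU+\min_{v\in\R^d}\big\{\mathcal A^{v,\hat\rho}U+g(x,v,\hat\rho,t)\big\}=0,\qquad U(x,m,T)=g_T(x,m),\\
&\hat\rho=(\mathrm{id},\hat v(\cdot,m,t))\#m,\qquad\text{the minimum is attained at }v=\hat v(x,m,t).
\end{aligned}\right.
\end{equation}
We call $(U,\hat v)$ a \emph{classical solution} if it satisfies \eqref{master} pointwise and has the following regularity:
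\begin{itemize}
\item $U$ and $\partial_tU$ are continuous, and the derivatives of $U$ of order one and two in $(x,m)$ are continuous with linear growth;
\item $\hat v$ is continuous, $\hat v\in\cS^0$, and each $\sigma^j(\hat v)$ is bounded.
\end{itemize}

\section{Solvability of the FBSDEs on Hilbert Spaces}\label{sec:4}

From now on (A1)-(A4) are in force. We set $\gamma(z,\rho,s):=D_zg(z,\rho,s)$ for $s<T$, and $\gamma(z,\rho,T):=(D_xg_T(x,m),0)$. Controls are set to $0$ at $s=T$. We define the bounded operator
\[
(\K u)(s):=\Big(\int_t^sfu\,dr+\sum_j\int_t^s\sigma_1^ju\,dw_j,\ u(s)\Big).
\]
For an adapted $\ell=(\ell^x,\ell^v)$ with $\|\ell\|_2<\infty$, let $(\pi,\kappa)$ be the adapted solution of
\[
\pi(s)=\int_{[s,T]}\ell^xd\mu-\sum_j\int_s^T\kappa^jdw_j,\qquad\text{and put}\quad \K^*\ell:=\ell^v+f^*\pi+\sum_j\sigma_1^{j*}\kappa^j .
\]
We identify $\xi\in L^2(\F_t;\R^n)$ with the constant process $(\xi,0)$. It\^o's formula gives
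\begin{equation}\label{dual}
\E\int\ell\cdot(\xi+\K u)\,d\mu=\E[\pi(t)\cdot\xi]+\E\int_t^T\K^*\ell\cdot u\,ds .
\end{equation}

Given a configuration, we look for $Z_i=(X_i,v_i)$ solving \eqref{state} from $Y_i$ such that
\begin{equation}\label{FB}
\K^*\gamma(Z_i,\rho)=0\quad(i\in I),\qquad \rho(s):=\sum_i\theta_i\cL^1Z_i(s).
\end{equation}
Let $(P_i,Q_i)$ be the pair $(\pi,\kappa)$ for $\ell=\gamma(Z_i,\rho)$. Then \eqref{FB} is the system of FBSDEs of the maximum principle, with the optimality condition
\begin{equation}\label{foc}
D_vg(Z_i,\rho)+f^*P_i+\sum_j\sigma_1^{j*}Q_i^j=0 .
\end{equation}
By \eqref{convex} and \eqref{dual}, it says exactly that each $v_i$ minimizes \eqref{cost} for the flow $\rho$.

The linearization of $\gamma$ at a family $Z$ is $\bM=\bM[Z]:=M+\bar M$, where
\[
(M\zeta)_i:=D_z\gamma(Z_i,\rho)\zeta_i,\qquad(\bar M\zeta)_i:=\sum_l\theta_l\bar\E^1\big[\partial_\rho\gamma(Z_i,\rho)(\bar Z_l)\bar\zeta_l\big].
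\]
We have $|(\bar M\zeta)_i|\le C\av{|\zeta|}$. By (A3) and \eqref{convex}, $\av{\zeta\cdot\bM\zeta}\ge\lambda\av{|\zeta^v|^2}$ and $\zeta_i\cdot(M\zeta)_i\ge\lambda|\zeta_i^v|^2$. The same is true for averages of such operators, which we also allow in this section. The \emph{linear system} with data $(\xi,\ell)$ is
\begin{equation}\label{lin}
\zeta_i=\xi_i+\K u_i,\qquad\K^*(\bM\zeta+\ell)_i=0\qquad(i\in I).
\end{equation}
We denote by $\pi_i$ the adjoint process of $(\bM\zeta+\ell)_i$. The \emph{local system} is obtained by deleting $\bar M$.

We recall that a Lipschitz strongly monotone map $F$ on a Hilbert space has a unique zero. Indeed, $u\mapsto u-cF(u)$ is a contraction, where $c>0$ and the ratio depend only on the two constants of $F$.

\begin{lemma}\label{lem:L2}
(i) Let $\bA=A+\bar A$ act linearly on families of square integrable vectors on $\Omega^1$. Suppose that $A$ is the multiplication by bounded matrices with $e\cdot A_ie\ge\lambda|e|^2$, that $|(\bar A\phi)_i|\le C\av{|\phi|}$, and that $\av{\phi\cdot\bA\phi}\ge\lambda\av{|\phi|^2}$. Then $|\phi_i|\le C(\bA\phi)^\sharp_i$.

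(ii) System \eqref{lin} has a unique solution, and
\[
|\zeta_i|_t+|\pi_i(t)|\le Cb_i^\sharp,\qquad b_i:=|\xi_i|+|\ell_i|_t .
\]
\end{lemma}

\begin{proof}
(i) Put $\ell:=\bA\phi$ and $\phi^\circ:=A^{-1}\ell$. Then $\bA(\phi-\phi^\circ)=-\bar A\phi^\circ$ is bounded by $C\av{|\ell|}$. Monotonicity gives $\av{|\phi-\phi^\circ|^2}\le C\av{|\ell|}^2$, so $\av{|\phi|}\le C\av{|\ell|}$. We conclude from $\phi=A^{-1}(\ell-\bar A\phi)$.

(ii) The operator $\K^*M\K$ is strongly monotone for each label. The operator $\K^*\bM\K$ is strongly monotone on the labels of positive weight, for the norm $(\sum_i\theta_i\|u_i\|_2^2)^{1/2}$. This gives existence and uniqueness.

The local system commutes with indicators of events of $\F_t$, so its solution $\zeta^\circ$ satisfies $|\zeta_i^\circ|_t\le Cb_i$. Next, $\zeta-\zeta^\circ$ solves \eqref{lin} with data $(0,\bar M\zeta^\circ)$, and \eqref{lin} commutes with indicators of events of $\F^0_t$. By \eqref{mink},
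\[
\E_t\int\av{|\zeta-\zeta^\circ|^2}d\mu\le C\big|\av{|\zeta^\circ|}\big|_t^2\le C\av{b}^2 .
\]
Finally, $\zeta$ solves the local system with data $(\xi,\ell+\bar M\zeta)$, and $\pi_i(t)=\E_t\int(\bM\zeta+\ell)_i^xd\mu$.
\end{proof}

If $Z^k\to Z$ in $\|\cdot\|_2$, then $\bM[Z^k]\zeta\to\bM[Z]\zeta$ for each fixed $\zeta$, by dominated convergence. Hence, by Lemma~\ref{lem:L2}, the solution of \eqref{lin} depends continuously on $(Z,\xi,\ell)$.

\begin{lemma}\label{lem:FB}
System \eqref{FB} has a unique solution. For two configurations with the same time and weights,
\begin{equation}\label{lip}
|Z_i-Z_i'|_t+|P_i(t)-P'_i(t)|\le C(Y-Y')_i^\sharp .
\end{equation}
For deterministic configurations, $\|Z_i\|_2\le C(1+y_i^\sharp)$, and $y\mapsto Z$ is $C^1$ in $\|\cdot\|_2$. Its derivative in the direction $\xi$, the Jacobian flow, solves \eqref{lin} with $\bM=\bM[Z]$ and data $(\xi,0)$. There is a function $\bP\in\cS^0$ such that, for every configuration,
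\begin{equation}\label{field}
P_i(s)=\bP(X_i(s),m(s),s).
\end{equation}
The maps $x\mapsto\bP(x,m,t)$ on $\R^n$ and $Y\mapsto\bP(Y,\cL Y,t)$ on $L^2$ are monotone.
\end{lemma}

\begin{proof}
The map $v\mapsto\K^*\gamma(Z,\rho)$ is Lipschitz and strongly monotone on the labels of positive weight. Once $\rho$ is known, the same holds for each remaining label. This gives existence and uniqueness. The difference $Z-Z'$ solves \eqref{lin} with data $(Y-Y',0)$, with $\bM$ averaged over the segment $[Z',Z]$. This gives \eqref{lip}, and also the $C^1$ property, by the continuity noted above. The growth bound follows by comparison with $y=0$.

For a deterministic configuration, the contraction shows that $Z$ is a functional of the increments of $w$ after $t$. Labels with the same initial point have the same solution. So $\bP(y_0,m^y,t):=P_0(t)$ is well defined. Writing an optimal coupling of two measures with common weights, we see from \eqref{lip} that $\bP$ is Lipschitz. Hence it extends to $\mathcal P_2$. By \eqref{dual},
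\[
(P_i(t)-P_i'(t))\cdot(y_i-y_i')=\E\int(\gamma(Z_i,\rho)-\gamma(Z_i',\rho'))\cdot(Z_i-Z_i')\,d\mu .
\]
Both monotonicity properties follow, by (A3) and \eqref{convex}.

We prove \eqref{field} by a \emph{pasting argument}, which will be used again. Suppose that $Y_i=y^k_{il}$ on $B_k^0\times B_l^1$, for finite partitions $(B^0_k)\subset\F^0_t$ and $(B^1_l)\subset\F^1_t$. For each $k$, let $Z^k$ solve the deterministic configuration with labels $(i,l)$, weights $\theta_i\mathbb P^1(B_l^1)$ and points $y^k_{il}$. It is independent of $\F_t$. Therefore $Z_i=\sum_{k,l}1_{B^0_k\times B^1_l}Z^k_{il}$ solves \eqref{FB}, and \eqref{field} holds at $s=t$. Such data are dense, so it holds at $s=t$ in general. Lastly, the restriction of a solution to $[s,T]$ is the solution starting from $X(s)$.
\end{proof}

We write $\Sigma_i^j:=\sigma^j(v_i)$ and $Q_i:\Sigma_i:=\sum_jQ_i^j\cdot\Sigma_i^j$.

\begin{lemma}\label{lem:bounded}
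For every configuration, $|\beta_i|+|\Sigma_i|\le C$ almost everywhere. The function $\bP$ is continuous in time.
\end{lemma}

\begin{proof}
Let $\Delta w:=w(s+h)-w(s)$. By Lebesgue's differentiation theorem, for a.e.\ $s$ we have in $L^2$
\[
X_i(s+h)=X_i(s)+\Sigma_i(s)\Delta w+o(\sqrt h),\qquad P_i(s+h)=P_i(s)+Q_i(s)\Delta w+o(\sqrt h).
\]
We omit $s$ and put $m^h:=\sum_l\theta_l\cL^1(X_l+\Sigma_l\Delta w)$. Since $\bP$ is Lipschitz, \eqref{field} gives, in $L^2$,
\begin{equation}\label{Qlim}
Q_i^j=\lim_{h\to0}\frac1h\E_s[R_i^h\Delta w_j],\qquad R_i^h:=\bP(X_i+\Sigma_i\Delta w,m^h,s+h)-\bP(X_i,m,s+h).
\end{equation}
Thus $Q_i:\Sigma_i=\lim h^{-1}\E_s[R_i^h\cdot\Sigma_i\Delta w]$ in $L^1$. The Lipschitz and monotonicity properties of $\bP$ imply
\begin{equation}\label{three}
|Q_i|\le C\Sigma_i^\sharp,\qquad\av{Q:\Sigma}\ge0,\qquad Q_i:\Sigma_i\ge-C|\Sigma_i|\av{|\Sigma|}.
\end{equation}

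We multiply \eqref{foc} by $(0,\beta_i)$. By (A4), either $f(0,\beta_i)=0$ or $P_i$ is bounded. Hence
\begin{equation}\label{beta}
\beta_i\cdot D_\beta g(Z_i,\rho)+Q_i:\Sigma_i\le C(1+\beta_i^\sharp).
\end{equation}
Assumption (A3) with $Z'=(X,\alpha,0)$, together with (A4), gives $\av{\beta\cdot D_\beta g}\ge\lambda\av{|\beta|^2}-C\av{|\beta|}$. Averaging \eqref{beta}, we obtain $\av{|\beta|^2}\le C$. Then $D_\beta g(X_i,\alpha_i,0,\rho)$ is bounded, so $\beta_i\cdot D_\beta g(Z_i,\rho)\ge\lambda|\beta_i|^2-C|\beta_i|$ by \eqref{convex}. Now \eqref{three} and \eqref{beta} give $\lambda|\beta_i|^2\le C(1+|\beta_i|)$.

For a deterministic configuration it follows that $\E|X_i(t+h)-y_i|\le C(1+y_i^\sharp)\sqrt h$. Since $P_0(t)=\E[P_0(t+h)+\int_t^{t+h}D_xg\,ds]$, \eqref{field} yields
\[
|\bP(x,m,t+h)-\bP(x,m,t)|\le C(1+|x|+|m|_1)\sqrt h.\qedhere
\]
\end{proof}

\section{$L^p$-Estimates for the Jacobian Flow}\label{sec:5}

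In this section the configuration is deterministic and $\bM=\bM[Z]$. Let $\tilde w$ be an $\F_0$-measurable copy of $w$, with its first $N_0$ components on $\Omega^0$ and the others on $\Omega^1$. For an interval $J\subset[t,T]$, let $w^J$ have the increments of $\tilde w$ on $J$ and those of $w$ elsewhere. If a process $\phi$ is an adapted functional of the increments of $w$ after $t$, we denote by $\phi^J$ the same functional of $w^J$. Stochastic integrals against $w^J$ are taken in the natural filtration of $(w,\tilde w)$. We define
\[
\tn\phi:=\esssup_{\mu}\|\phi(s)\|_{L^2}+\sup_J|J|^{-1/2}\|\phi-\phi^J\|_2 .
\]

\begin{lemma}\label{lem:resample}
We have $\|Z_i-Z_i^J\|_2\le C|J|^{1/2}$.
\end{lemma}

\begin{proof}
The two processes agree before $J$. Both satisfy the $\alpha$-component of \eqref{foc}, which does not contain $Q$. By \eqref{field} and Lemmas~\ref{lem:L2}(i) and \ref{lem:bounded},
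\[
|v_i-v_i^J|\le C\big(1+(X-X^J)_i^\sharp\big).
\]
As the volatilities are bounded, Gr\"onwall's inequality gives $\max_i\E|X_i(s)-X_i^J(s)|^2\le C|J|$ on $J$. Hence $\E\int_J|Z_i-Z_i^J|^2ds\le C|J|$. After $J$, both processes solve \eqref{FB} with the same noise, and \eqref{lip} applies.
\end{proof}

We call a set of such processes, with possibly different initial times, \emph{tame} if the following holds: for every $\epsilon>0$ there is $R$ such that each of its elements lies within $\|\cdot\|_2$-distance $\epsilon$ of some $\phi$ with $\tn\phi\le R$. Sums and convex hulls of tame sets are tame. So is a set which, for each $\epsilon$, lies within distance $\epsilon$ of a tame set.

\begin{lemma}\label{lem:tame}
(i) The squares of the elements of a tame set are uniformly integrable for $\mu\otimes\mathbb P$.

(ii) The operators $\K$ and $\K^*$ map tame sets to tame sets.

(iii) The images of a tame set under all the operators
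\[
\phi\mapsto D_z\gamma(Z_i,\rho)\phi,\qquad\phi\mapsto\bar\E^1[\partial_\rho\gamma(Z_i,\rho)(\bar Z_l)\bar\phi],
\]
over all deterministic configurations and labels, form a tame set.
\end{lemma}

\begin{proof}
(i) Let $F=\sum_kF_k$ be the Wiener chaos expansion of a square integrable functional, with symmetric kernels $f_k$. Then
\[
\frac12\E|F-F^J|^2=\sum_kk!\int|f_k(t_1,\dots,t_k)|^2\,1_{\{\text{some }t_l\in J\}}\,dt_1\cdots dt_k .
\]
We sum over the dyadic subintervals of $[t,T]$ of one generation, and refine. The number of intervals meeting $\{t_1,\dots,t_k\}$ increases to $k$ almost everywhere. So the sum increases to $\sum_kk\E|F_k|^2$. If $\tn\phi\le R$, we deduce
\[
\int\sum_kk\,\E|\phi(s)_k|^2d\mu(s)\le TR^2 .
\]
Thus $\phi$ is within $R\sqrt{T/k}$ of its projection on the chaoses of order at most $k$. On these chaoses $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$, by hypercontractivity \cite[Chapter 5]{Ja}. Since $\|\phi(s)\|_{L^2}\le R$, the projection is bounded in $L^4(\mu\otimes\mathbb P)$ by $C3^{k/2}R$. So a tame set is arbitrarily close in $L^2$ to bounded subsets of $L^4$, which proves (i).

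(ii) Both operators are bounded for $\|\cdot\|_2$, so it suffices to show that they are bounded for $\tn\cdot$. For $\K$, this follows from
\[
\|\K u-(\K u)^J\|_2^2\le C\|u-u^J\|_2^2+C\,\E\int_J|u|^2ds .
\]
For $\K^*$, put $F:=\int\ell^xd\mu=\E F+\sum_j\int_t^T\kappa^jdw_j$. It\^o's isometry gives
\[
\E\int_{[t,T]\setminus J}|\kappa-\kappa^J|^2ds+2\,\E\int_J|\kappa|^2ds=\E|F-F^J|^2\le C|J|\,\tn\ell^2 .
\]
As $J$ is arbitrary, this bounds both parts of $\tn\kappa$. The process $\pi(s)=\E F+\sum_j\int_t^s\kappa^jdw_j-\int_t^s\ell^xdr$ is then estimated in the same way as $\K u$.

(iii) The projection onto a Euclidean ball centered at $0$ does not increase $\tn\cdot$. By (i), we may therefore choose approximants with $|\phi|\le R$ and $\tn\phi\le R$. The coefficients are bounded and Lipschitz. Hence, by Lemma~\ref{lem:resample}, the image $\psi$ of $\phi$ satisfies
\[
\|\psi-\psi^J\|_2\le C\|\phi-\phi^J\|_2+CR\max_l\|Z_l-Z_l^J\|_2\le CR|J|^{1/2}.
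\]
For the second operator we have resampled the barred noise as well, which does not change the value of $\bar\E^1$. Thus $\tn\psi\le CR$. Both operators are uniformly bounded for $\|\cdot\|_2$, and (iii) follows.
\end{proof}

\begin{proposition}\label{prop:UI}
There is a concave nondecreasing function $\varpi$ with $\varpi(0+)=0$, independent of the configuration, with the following property. If $\zeta$ solves \eqref{lin} with deterministic data $(\xi,0)$, then for every measurable process $0\le\delta\le1$,
\begin{equation}\label{UI}
\|\delta\,\zeta_i^\sharp\|_2\le\varpi(\|\delta\|_2)\,\xi_i^\sharp .
\end{equation}
\end{proposition}

\begin{proof}
All sets below range over all deterministic configurations, labels and directions, and $0/0$ is read as $0$. The solution of the local system is given by
\begin{equation}\label{neumann}
u=-c\sum_{k\ge0}(\mathrm{Id}-c\,\K^*M\K)^k\,\K^*(M\xi+\ell),
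\end{equation}
and the series converges in $\|\cdot\|_2$ at a uniform geometric rate. If the data are tame, each partial sum is tame by Lemma~\ref{lem:tame}. So the local system maps tame data to tame solutions.

In particular, if $\zeta^\circ$ solves the local system with data $(\xi,0)$, the processes $\zeta_i^\circ/|\xi_i|$ are tame. Taking convex combinations with weights $\theta_l|\xi_l|/\av{|\xi|}$, we see that the processes $\ell_i:=(\bar M\zeta^\circ)_i/\av{|\xi|}$ are tame.

The family $\zeta':=(\zeta-\zeta^\circ)/\av{|\xi|}$ solves \eqref{lin} with data $(0,\ell)$. On the labels of positive weight it is given by \eqref{neumann} with $\bM$ in place of $M$. The components of each partial sum are tame, and the series converges uniformly for the norm $(\sum_i\theta_i\|\cdot\|_2^2)^{1/2}$. This norm controls $\max_i\|(\bar M\,\cdot)_i\|_2$, so the processes $(\bar M\zeta')_i$ are tame. Since $\zeta'$ solves the local system with data $(0,\ell+\bar M\zeta')$, all the $\zeta'_i$ are tame.

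It follows that the processes $\zeta_i/\xi_i^\sharp$ are tame, and their squares are uniformly integrable. By Jensen's inequality, so are the squares of $\av{|\zeta|}/\av{\xi^\sharp}$, where $\av{\xi^\sharp}=2\av{|\xi|}$. This gives \eqref{UI} with a bounded modulus, which we replace by its concave envelope.
\end{proof}

\begin{theorem}\label{thm:Lp}
Let $2\le p<\infty$. For a deterministic configuration, a deterministic $\xi$ and an adapted $\ell$, the solution of \eqref{lin} satisfies
\[
\|\zeta_i\|_p+\|\zeta^x_i\|_{p,\infty}\le C_p\,b_i^\sharp,\qquad b_i:=|\xi_i|+\|\ell_i\|_p .
\]
\end{theorem}

\begin{proof}
Put $\epsilon(h):=4\varpi(\sqrt h)^2$. We claim that, for $t\le s\le s+h\le T$,
\begin{equation}\label{small}
\E_s\int_s^{s+h}|u_i|^2dr\le\epsilon(h)\big(|\zeta_i^x(s)|^2+\av{|\zeta^x(s)|^2}\big)+C\,\E_s\big([\ell_i]^2+\av{[\ell]^2}\big).
\end{equation}
On $[s,T]$, we split $\zeta$ into the solutions with data $(\zeta^x(s),0)$ and $(0,\ell)$. The second is bounded by Lemma~\ref{lem:L2}(ii). The first is bounded by \eqref{UI} with $\delta=1_{[s,s+h)}$, provided that the initial states and directions at time $s$ are deterministic. The pasting argument extends this conditional bound to states and directions which are constant on product partitions. It then extends to all square integrable ones, by \eqref{lip} and the continuity of the solution of \eqref{lin}. This proves \eqref{small}.

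Let $q:=p/2$, and fix $[t_0,t_1]\subset[t,T]$ of length at most $h$. Put
\[
H(s):=\av{|\zeta^x(s)|^2},\qquad B(s):=\int_{t_0}^s\av{|u|^2}dr,\qquad\tau:=t_1\wedge\inf\{s:B(s)\ge R\},
\]
and $H^*:=\sup_{[t_0,\tau]}H$. We have
\[
dH=\Big\langle2\zeta^x\cdot fu+\sum_j|\sigma_1^ju|^2\Big\rangle ds+2\sum_{j\le N_0}\av{\zeta^x\cdot\sigma_1^ju}\,dw_j .
\]
The bracket of the martingale part on $[t_0,\tau]$ is at most $CH^*B(\tau)$. After localization, the Burkholder-Davis-Gundy and Young inequalities give
\begin{equation}\label{bdg}
\|H^*\|_{L^q}\le C_q\big(\|H(t_0)\|_{L^q}+\|B(\tau)\|_{L^q}\big).
\end{equation}
Averaging \eqref{small} over the population, we get for $s\in[t_0,t_1]$
\[
\E_s[B(\tau)-B(s\wedge\tau)]\le\E_s\Theta,\qquad\Theta:=2\epsilon(h)H^*+C\av{[\ell]^2}.
\]
For a continuous adapted increasing process starting at $0$, such an inequality implies $\|B(\tau)\|_{L^q}\le q\|\Theta\|_{L^q}$. This is Garsia's lemma \cite[Chapter VI]{DM}. We choose $h$ with $2qC_q\epsilon(h)\le1/2$. Since $B(\tau)\le R$, we can use \eqref{bdg} to absorb the term $H^*$. We let $R\to\infty$ and iterate over at most $1+T/h$ intervals, to obtain
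\begin{equation}\label{meanLp}
\big\|\av{|\zeta|^2}^{1/2}\big\|_p\le C_p\big(\av{|\xi|^2}^{1/2}+\big\|\av{|\ell|^2}^{1/2}\big\|_p\big).
\end{equation}

The local system for the label $i$ is a special case of \eqref{lin}: add a copy of $i$ with weight zero, and put data on this copy only. The averages in \eqref{small} then vanish. The same argument with $H=|\zeta_i^x|^2$ and $B=\int|u_i|^2dr$ shows that the local solution satisfies $\|\zeta_i^\circ\|_p\le C_pb_i$.

We now conclude as in Lemma~\ref{lem:L2}. Estimate \eqref{meanLp} for $\zeta-\zeta^\circ$, whose data are $(0,\bar M\zeta^\circ)$, gives $\|\av{|\zeta|}\|_p\le C_p\av b$. The local estimate with data $(\xi,\ell+\bar M\zeta)$ then bounds $\|\zeta_i\|_p$. The bound on $\zeta_i^x$ follows from the Burkholder-Davis-Gundy inequality.
\end{proof}

Integrating the Jacobian flow along a segment, we obtain for deterministic configurations
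\begin{equation}\label{lipp}
\|Z_i-Z_i'\|_p+\|X_i-X_i'\|_{p,\infty}\le C_p(y-y')_i^\sharp .
\end{equation}

\section{Regularity of the Decoupling Field}\label{sec:6}

Once $\bP$ is known to be differentiable, we define
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma(z,\rho,s):={}&D_vg(z,\rho,s)+f^*\bP(x,m,s)+\sum_{j\le N}\sigma_1^{j*}D_x\bP(x,m,s)\sigma^j(v)\\
&+\sum_{j\le N_0}\sigma_1^{j*}\int\partial_m\bP(x,m,s)(x')\sigma^j(v')\,d\rho(z').
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:smooth}
We have $\bP\in\cS^\infty$, and every solution of \eqref{FB} satisfies $\Gamma(Z_i(s),\rho(s),s)=0$ for $ds\otimes\mathbb P$-a.e.\ $(s,\omega)$. For deterministic configurations, $y\mapsto Z$ is $C^\infty$ in $\|\cdot\|_2$, and $\|\partial^aZ_i\|_{p,\infty}\le C\theta_i^a$ for all $|a|\ge1$ and $p<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: first derivatives.} We apply Lemma~\ref{lem:atomic}(i) to $\bP(\cdot,\cdot,t)$. By Lemma~\ref{lem:FB}, only the uniform continuity has to be checked. Take $(x,m,y_1)$ and $(x',m',y_1')$ with finitely supported measures, and put
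\[
\mathsf d:=|x-x'|+W_1(m,m')+|y_1-y_1'|.
\]
We form two deterministic configurations $y,y'$ with the same weights. The label $0$ carries $x,x'$. The label $1$ has weight $\epsilon$ and carries $y_1,y_1'$. The other labels, of total weight $1-\epsilon$, realize an optimal coupling of $m,m'$. With $\mathsf d_i:=(y-y')^\sharp_i$, the numbers $\mathsf d_0,\mathsf d_1,\av{(y-y')^\sharp}$ are at most $2\mathsf d$.

Let $\xi$ be a unit vector at a label $l\in\{0,1\}$ and zero elsewhere, so that $\xi_i^\sharp=1_{\{i=l\}}+\theta_l$. Let $\zeta,\zeta'$ be the two Jacobian flows in this direction. Then $\pi_0(t)$ equals $D_x\bP\,\xi_0$ if $l=0$, and $\epsilon\Psi_\epsilon\xi_1$ if $l=1$. For $l=0$ we take $\epsilon=0$. The difference $\zeta-\zeta'$ solves \eqref{lin} with data $(0,\ell)$, where
\[
\ell:=(\bM[Z]-\bM[Z'])\zeta',\qquad|\ell_i|\le C\big(\delta_i\zeta_i'^{\sharp}+\av{\delta\zeta'^{\sharp}}\big),\qquad\delta_i:=1\wedge(Z-Z')_i^\sharp .
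\]
Suppose that, for some concave nondecreasing $\varphi\ge0$,
\begin{equation}\label{hyp}
\|\delta_i\zeta_i'^{\sharp}\|_2\le\varphi(\mathsf d_i)\,\xi_i^\sharp\qquad(i\in I).
\end{equation}
Then Lemma~\ref{lem:L2}(ii) and Jensen's inequality give
\begin{equation}\label{concl}
|\pi_0(t)-\pi'_0(t)|\le C\Big(\xi_0^\sharp\varphi(\mathsf d_0)+\theta_l\varphi(\mathsf d_l)+\theta_l\sum_i\theta_i\varphi(\mathsf d_i)\Big)\le C\xi_0^\sharp\,\varphi(2\mathsf d).
\end{equation}
Here $\xi_0^\sharp=1$ if $l=0$, and $\xi_0^\sharp=\epsilon$ if $l=1$. By \eqref{lip} and \eqref{UI}, hypothesis \eqref{hyp} holds with $\varphi=\varpi(C\,\cdot)$. Therefore $\bW:=(D_x\bP,\partial_m\bP)$ exists on $\mathcal P_2$, and it is bounded and uniformly continuous, uniformly in time. By Lemma~\ref{lem:bounded}, it is jointly continuous.

\emph{Step 2: the pointwise equation.} We expand $R_i^h$ in \eqref{Qlim} to first order. Since $\bW$ is bounded and continuous, we have in $L^2$
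\[
R_i^h=D_x\bP\,\Sigma_i\Delta w+\sum_l\theta_l\bar\E^1\big[\partial_m\bP(\bar X_l)\bar\Sigma_l\Delta\bar w\big]+o(\sqrt h),
\]
with $\bW$ evaluated at $(X_i(s),m(s),s)$. The expectation $\bar\E^1$ removes the idiosyncratic components of $\Delta\bar w$. Hence, for every configuration,
\begin{equation}\label{Q}
Q_i^j=D_x\bP\,\Sigma_i^j+1_{\{j\le N_0\}}\sum_l\theta_l\bar\E^1\big[\partial_m\bP(\bar X_l)\bar\Sigma_l^j\big],
\end{equation}
and \eqref{foc} becomes $\Gamma(Z_i,\rho)=0$.

For fixed states, the linearization $\bA$ of $v\mapsto(\Gamma(Z_i,\rho))_i$ satisfies the hypotheses of Lemma~\ref{lem:L2}(i), and so do averages of such linearizations. Indeed, the term $D_vg$ is strongly monotone by (A3) and \eqref{convex}. The local part of each remaining term is nonnegative, because $x\mapsto\bP$ is monotone. The full term of a common noise is nonnegative, because $Y\mapsto\bP(Y,\cL Y,s)$ is monotone.

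\emph{Step 3: $\bW$ is Lipschitz.} For $\eta>0$, let $\Lambda_\eta(s)$ be the least constant such that
\[
|\bW(x,m,t)(y_1)-\bW(x',m',t)(y_1')|\le\Lambda_\eta(s)(\mathsf d+\eta)
\]
for all arguments and all $t\ge s$. It is finite because $\bW$ is bounded. Also $\Lambda_\eta(T)\le C$, because $\bP(\cdot,\cdot,T)=D_xg_T$.

We compare the equations $\Gamma=0$ for $Z$ and $Z'$, changing first the states and then the controls. By Lemma~\ref{lem:L2}(i) and the boundedness of the volatility,
\begin{equation}\label{vlip}
|v_i(r)-v_i'(r)|\le C(1+\Lambda_\eta(r))\big((X-X')^\sharp_i(r)+\eta\big).
\end{equation}
Let $s_-:=\max(s-h,0)\le t\le s\le T$, and return to the setting of Step 1. By \eqref{UI} and Theorem~\ref{thm:Lp},
\[
\|1_{[t,s)}\zeta_i'^{\sharp}\|_4\le\|1_{[t,s)}\zeta_i'^{\sharp}\|_2^{1/3}\|\zeta_i'^{\sharp}\|_8^{2/3}\le C\varpi(\sqrt h)^{1/3}\xi_i^\sharp .
\]
We use the inequality $\|\delta\phi\|_2\le\|\delta\|_{4,\infty}\|\phi\|_4$ separately on $[t,s)$ and on $[s,T]$. Together with \eqref{vlip} and \eqref{lipp}, it shows that \eqref{hyp} holds with
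\[
\varphi(r)=C\big(\varpi(\sqrt h)^{1/3}\Lambda_\eta(s_-)+1+\Lambda_\eta(s)\big)(r+\eta).
\]
We apply \eqref{concl}, let $\epsilon\to0$, and use the density of finitely supported measures. This gives
\[
\Lambda_\eta(s_-)\le C\varpi(\sqrt h)^{1/3}\Lambda_\eta(s_-)+C(1+\Lambda_\eta(s)),
\]
with $C$ independent of $\eta$ and $h$. For a fixed small $h$ the first term is absorbed. After finitely many steps we get $\Lambda_\eta(0)\le C$. Letting $\eta\to0$, we find $\bP\in\cS^1$, and by \eqref{vlip} and \eqref{lipp},
\begin{equation}\label{B0}
\|Z_i-Z_i'\|_{p,\infty}\le C_p(y-y')_i^\sharp .
\end{equation}

\emph{Step 4: the chain rule.} Let $\Phi\in\cS^{|a|}$, and suppose that $Z$ can be differentiated $|a|$ times in every $L^p(\mu\otimes\mathbb P)$. Then $\partial^a[\Phi(Z_i,\rho)]$ is the linearization of $\Phi$ applied to $\partial^aZ$, plus a remainder $\ell^{\Phi,a}_i$. The remainder is a sum of a bounded number of terms
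\begin{equation}\label{chain}
\sum_{l_1,\dots,l_r}\theta_{l_1}\cdots\theta_{l_r}\bar\E^1\Big[\Phi'\big(Z_i,\rho,Z^{(1)}_{l_1},\dots,Z^{(r)}_{l_r}\big)\,\partial^{a_1}\tilde Z_1\cdots\partial^{a_q}\tilde Z_q\Big].
\end{equation}
Here $\Phi'$ is a bounded Lipschitz derivative of $\Phi$, and the $Z^{(k)}$ are independent barred copies. Each $\tilde Z_k$ is one of $Z_i,Z^{(1)}_{l_1},\dots,Z^{(r)}_{l_r}$. The lists $a_1,\dots,a_q$ partition $a$, with $q\ge2$. In particular, $\ell^{\Phi,a}$ involves only derivatives of order less than $|a|$.

Suppose that each factor $\partial^{a_k}Z_l$ is at most $C\theta_l^{a_k}$ in every norm $\|\cdot\|_{p,\infty}$. The product of these weights is at most $\prod_{k\in S(a)\setminus\{i,l_1,\dots,l_r\}}\theta_k$. By H\"older's inequality and \eqref{weights}, the term \eqref{chain} is then at most $C\theta_i^a$ in every $\|\cdot\|_{p,\infty}$. If one factor has its bound only in the norms $\|\cdot\|_p$, the conclusion holds in $\|\cdot\|_p$. We call these statements the \emph{product bounds}.

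Let $\Delta_eF:=(F(y+\epsilon e)-F(y))/\epsilon$ denote a difference quotient in a coordinate $e$, and let $ae$ be the list $a$ with $e$ appended. The product bounds also apply to $\Delta_e$ of \eqref{chain}, with the weight $\theta_i^{ae}$. This follows from the discrete Leibniz rule and the Lipschitz property of $\Phi'$. Finally, by \eqref{weights}, a bound $b_i\le C\theta_i^a$ for all $i$ implies $b_i^\sharp\le C\theta_i^a$.

\emph{Step 5: induction.} Consider the following statements, each for all $p<\infty$ and uniformly in the step $\epsilon$.
\begin{itemize}
\item[$(\mathrm I_k)$] The map $y\mapsto Z$ is $C^k$ in $\|\cdot\|_2$. For $1\le|a|\le k$, $\partial^aZ$ solves \eqref{lin} with data $(\partial^ay,\ell^{\gamma,a})$, and $\partial^aP_i(t)=\pi_i(t)$. For $|a|\le k$,
\[
\|\Delta_e\partial^aZ_i\|_p+\|\Delta_e\partial^aX_i\|_{p,\infty}+|\Delta_e\partial^aP_i(t)|\le C\theta_i^{ae}.
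\]
\item[$(\mathrm{II}_k)$] $\|\Delta_e\partial^aZ_i\|_{p,\infty}\le C\theta_i^{ae}$ for $|a|\le k$.
\end{itemize}
If $|a|\ge1$ and $\partial^aZ$ solves the stated linear system, then $\Delta_e\partial^aZ$ solves \eqref{lin} with zero initial value and the source
\begin{equation}\label{source}
\Delta_e\ell^{\gamma,a}+(\Delta_e\bM)\,\partial^aZ(y+\epsilon e).
\end{equation}
Statement $(\mathrm{II}_0)$ is \eqref{B0}. For $|a|=1$ we have $\ell^{\gamma,a}=0$, so $(\mathrm I_1)$ follows from Lemma~\ref{lem:FB}, $(\mathrm{II}_0)$, the product bounds and Theorem~\ref{thm:Lp}.

Assume $(\mathrm I_{k+1})$ and $(\mathrm{II}_k)$. By Fatou's lemma,
\begin{equation}\label{supb}
\|\partial^aZ_i\|_{p,\infty}\le C\theta_i^a\qquad(1\le|a|\le k+1).
\end{equation}
By interpolation, these derivatives exist in every $L^p(\mu\otimes\mathbb P)$.

Let $|a|=k+1$. As $\epsilon\to0$, each factor in \eqref{source} converges in measure and stays bounded in every $L^p(\mu\otimes\mathbb P)$. Hence \eqref{source} converges in $\|\cdot\|_2$ to $\ell^{\gamma,ae}$. By Lemma~\ref{lem:L2}, $\partial^{ae}Z$ and $\partial^{ae}P(t)$ exist and are given by the stated linear system. By Fatou's lemma, $\|\partial^{ae}Z_i\|_p\le C\theta_i^{ae}$.

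Now let $|a|=k+2$. The remainder $\ell^{\gamma,a}$ contains only derivatives of order at most $k+1$. So each term of $\Delta_e\ell^{\gamma,a}$ has one difference quotient, bounded by $(\mathrm I_{k+1})$, and its other factors are bounded by \eqref{supb}. In the second term of \eqref{source}, we bound $\Delta_e\bM$ by $(\mathrm{II}_0)$, and $\partial^aZ$ in $\|\cdot\|_p$. Thus the $i$-th component of \eqref{source} is at most $C\theta_i^{ae}$ in $\|\cdot\|_p$. Theorem~\ref{thm:Lp} and Lemma~\ref{lem:L2} give $(\mathrm I_{k+2})$. By Lemma~\ref{lem:atomic}(ii), $\bP\in\cS^{k+2}$.

In \eqref{Gamma}, we cut off $\sigma^j(v)$ smoothly outside a ball containing all values of $\beta_i$. Then $\Gamma\in\cS^{k+1}$. For $|a|=k+1$, we differentiate $\Gamma(Z_i,\rho)=0$ and obtain
\[
\bA\,\partial^av+\mathbf B\,\partial^aX+\ell^{\Gamma,a}=0,
\]
where $\mathbf B$ is the linearization in the states. Consequently,
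\[
-\bA\,\Delta_e\partial^av=(\Delta_e\bA)\,\partial^av(y+\epsilon e)+\Delta_e(\mathbf B\,\partial^aX)+\Delta_e\ell^{\Gamma,a}.
\]
Every factor on the right has its bound in $\|\cdot\|_{p,\infty}$, by $(\mathrm{II}_k)$, \eqref{supb} and the estimate for $X$ in $(\mathrm I_{k+1})$. We apply Lemma~\ref{lem:L2}(i) at each $(s,\omega^0)$, and then the product bounds. This gives $(\mathrm{II}_{k+1})$ and completes the induction.
\end{proof}

\section{Solvability of the Master Equation}\label{sec:7}

\begin{theorem}\label{thm:master}
Under Assumptions (A1)-(A4), for every $T>0$ the master equation \eqref{master} has a unique classical solution $(U,\hat v)$. Moreover, $U\in\mathcal C$ and $\hat v\in\cS^\infty$, and all their derivatives in $(x,m)$ are jointly continuous. For every initial time and every square integrable initial state, the game has a unique equilibrium. It is given by $v(s)=\hat v(X(s),m(s),s)$.
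\end{theorem}

\begin{proof}
\emph{The feedback.} Fix $(m,t)$. By Step 2 above, the map
\[
v\mapsto\Gamma(\cdot,v(\cdot),(\mathrm{id},v)\#m,t)
\]
is Lipschitz and strongly monotone on $L^2_m$. Its zero determines $\hat\rho$. For every $x$, we let $\hat v(x,m,t)$ be the unique zero of $\Gamma(x,\cdot,\hat\rho,t)$.

The expression \eqref{Q} satisfies \eqref{three}. So the argument following \eqref{three} shows that the $\beta$-component of $\hat v$ is bounded. As in \eqref{vlip}, Lemma~\ref{lem:L2}(i) shows that $\hat v$ is Lipschitz in $(x,m)$ and continuous in $t$. It also shows that every solution of \eqref{FB} satisfies $v_i(s)=\hat v(X_i(s),m(s),s)$. With Lemma~\ref{lem:FB}, this proves the assertions on the equilibrium.

By the implicit function theorem, the vectors $\hat v(y_i,m^y,t)$ are smooth in $y$. We differentiate their equations and use Lemma~\ref{lem:L2}(i) and the product bounds. By induction on $|a|$, we get $|\partial^a[\hat v(y_i,m^y,t)]|\le C\theta_i^a$. Hence $\hat v\in\cS^\infty$ by Lemma~\ref{lem:atomic}.

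\emph{The value.} For a deterministic configuration we define
\[
U(y_0,m^y,t):=\E\Big[\int_t^Tg(Z_0,\rho,s)\,ds+g_T(X_0(T),m(T))\Big].
\]
By \eqref{dual} and \eqref{FB}, $D_xU=\bP$. We differentiate $U$ by the chain rule of Step 4, using Theorem~\ref{thm:smooth}. The coefficients now have linear growth. By Lemma~\ref{lem:FB}, their $L^2$ norms are at most $C(1+y_0^\sharp+\sum_k|y_{l_k}|)$. Summing over $l_1,\dots,l_r$ as in \eqref{weights}, we obtain \eqref{atomic} with $\iota=1$ for all $|a|\ge1$. So $U$ extends to a function in $\mathcal C$.

By pasting and density, for every configuration, $U(X_i(s),m(s),s)$ is the conditional expectation of the remaining cost of the label $i$. We take one label of weight one, starting from an $\F_0^1$-measurable state of law $m$, and the label $0$ starting from $x$. It\^o's formula for $U(\cdot,\cdot,t+h)$ gives
\[
U(x,m,t)-U(x,m,t+h)=\E\int_t^{t+h}\Big(g(Z_0,\rho,s)+\mathcal A^{v_0,\rho}U(X_0(s),m(s),t+h)\Big)ds .
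\]
The feedback has linear growth and its volatility is bounded. Thus the integrand has quadratic growth in the states, and the right side is $O(h)$, uniformly in $t$. So $U$ is continuous in time, and hence so are all its derivatives. The same holds for the derivatives of $\hat v$.

We divide by $h$ and let $h\to0$. The right derivative of $U$ in $t$ equals $-\mathcal A^{\hat v,\hat\rho}U-g(x,\hat v,\hat\rho,t)$. This function is continuous, so it is the derivative $\partial_tU$. Finally, the expression in braces in \eqref{master} is strongly convex in $v$, with gradient $\Gamma(x,v,\hat\rho,t)$. It is therefore minimal at $\hat v$, and $(U,\hat v)$ is a classical solution.

\emph{Uniqueness.} Let $(U',\hat v')$ be a classical solution, and fix $(x,m,t)$. The conditional McKean-Vlasov equation with the Lipschitz feedback $\hat v'$ has a unique solution from an $\F_0^1$-measurable state of law $m$. Let $\rho'$ be its flow.

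Let $Y$ be this state or the constant $x$. By It\^o's formula and \eqref{master}, the cost \eqref{cost} against $\rho'$ is at least $\E U'(Y,m,t)$ for every bounded control, and hence for every control by density. Equality holds for the feedback $\hat v'$. So this feedback is optimal from both initial states, and it yields a solution of \eqref{FB}. By Lemma~\ref{lem:FB}, $U'=U$. The first order condition for the minimum in \eqref{master} is $\Gamma=0$, and it gives $\hat v'=\hat v$.
\end{proof}

\section{Application to Mean Field Type Control Problems}\label{sec:8}

We keep the dynamics \eqref{state}, with an $\F_0^1$-measurable initial state of law $m$, and consider
\begin{equation}\label{mfc}
V(m,t):=\inf_v\E\Big[\int_t^TG(\rho(s),s)\,ds+G_T(m(T))\Big],\qquad\rho(s)=\cL^1(X(s),v(s)).
\end{equation}
Our assumptions are the following.

\medskip\noindent\textbf{(B1)} The functionals $G$ and $G_T$ are continuous, and $\partial_\rho G,\ \partial_mG_T\in\cS^\infty$.

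\smallskip\noindent\textbf{(B2)} For some $\lambda>0$, the maps $(X,v)\mapsto G(\cL(X,v),s)-\frac\lambda2\E|v|^2$ and $X\mapsto G_T(\cL X)$ are convex on $L^2$.

\smallskip\noindent\textbf{(B3)} Assumptions (A1) and (A4) hold, with $\partial_\rho G$ and $\partial_mG_T$ in place of $D_zg$ and $D_xg_T$.

\medskip
The costs of \cite{BHY} have the form $G(\rho,s)=\int c(x,m,v,s)\,d\rho(x,v)$. They satisfy (B1) if $c$ is smooth with bounded derivatives of every order at least two. Condition (B2) corresponds to the convexity assumption (A3)-(ii) of that paper. For a function of $m$ alone, $\mathcal A^{v,\rho}$ does not depend on $v$, and we write $\mathcal A^\rho$.

\begin{theorem}\label{thm:bellman}
Under Assumptions (B1)-(B3), for every $T>0$ we have $\partial_mV\in\cS^\infty$. The function $V$, its derivatives in $m$, and $\partial_tV$ are jointly continuous. With $\rho^v:=(\mathrm{id},v)\#m$, $V$ satisfies pointwise the Bellman equation
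\begin{equation}\label{bellman}
\partial_tV(m,t)+\min_{v\in L^2_m(\R^n;\R^d)}\big\{\mathcal A^{\rho^v}V(m,t)+G(\rho^v,t)\big\}=0,\qquad V(m,T)=G_T(m).
\end{equation}
The minimizer $\hat v(\cdot,m,t)$ has a version in $\cS^\infty$, and $v(s)=\hat v(X(s),m(s),s)$ is the unique optimal control for \eqref{mfc}.
\end{theorem}

\begin{proof}
The field $\partial_\rho G(\rho,s)(\cdot)$ is a gradient, being the limit of the gradients $\Psi_\epsilon$. We put
\[
g(z,\rho,s):=\int_0^1\partial_\rho G(\rho,s)(\tau z)\cdot z\,d\tau,
\]
and define $g_T$ in the same way. Then $D_zg=\partial_\rho G$ and $D_xg_T=\partial_mG_T$, and (A1)-(A4) hold. By \eqref{dual}, the gradient of the strongly convex functional in \eqref{mfc} is $\K^*\gamma(Z,\rho)$. So the unique optimal control is the equilibrium of Theorem~\ref{thm:master}.

By pasting and density, the value depends only on $(m,t)$, and $V(m(s),s)$ is the conditional expectation of the remaining cost. For a deterministic configuration, \eqref{dual} and \eqref{FB} give $D_{y_i}V(m^y,t)=\theta_iP_i(t)$. Hence $\partial_mV(m,t)(x)=\bP(x,m,t)$, which belongs to $\cS^\infty$.

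The argument used for $U$ shows that $\partial_tV=-\mathcal A^{\hat\rho}V-G(\hat\rho,t)$. The second derivatives of $V$ are symmetric, by Schwarz's theorem for $V(m^y,t)$ and continuity. Therefore the gradient in $L^2_m$ of the expression in braces in \eqref{bellman} is $\Gamma(\cdot,v(\cdot),\rho^v,t)$. This map is strongly monotone and vanishes at $\hat v$, so $\hat v$ is the unique minimizer.
\end{proof}

\begin{remark}
An additional drift $f_0(s)+f_1(s)x$ with continuous coefficients is removed by variation of constants, which preserves all our assumptions. When the data do not depend on the measure, Theorem~\ref{thm:master} shows that the value function of a possibly degenerate Bellman equation on $\R^n$ is $C^\infty$ in space under (A1)-(A4).

Assumption (A4) serves to bound the volatility, and this bound is essential in Lemma~\ref{lem:resample} and in \eqref{vlip}. For a volatility growing linearly in the state, as in \cite{BHY}, the modulus $\varpi$ given by our proof would depend on the size of the state. We do not know whether Theorem~\ref{thm:master} remains true in that case.
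\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:atomic}}\label{app}

Two finitely supported measures can be written with the same weights so as to realize an optimal coupling. We integrate \eqref{atomic} with $|a|=1$ along the segment joining them. If $\iota=0$, this shows that $\Phi$ is Lipschitz. If $\iota=1$, it shows that $\Phi$ is Lipschitz for $W_2$ on bounded sets. In both cases $\Phi$ extends continuously to $\mathcal P_2$.

(i) The functions $\Psi_\epsilon$ have uniformly linear growth and are equicontinuous. So every sequence $\epsilon\to0$ has a subsequence along which they converge pointwise. The limit extends to a continuous function $\Psi$ of linear growth.

Let $\theta_i>0$. We split the label $i$ into $\lfloor\theta_i/\epsilon\rfloor$ labels of weight $\epsilon$ and one label of smaller weight, all placed at $y_i$. By symmetry, the labels of weight $\epsilon$ contribute equally to $D_{y_i}\phi$. By \eqref{atomic}, the last one contributes $O(\epsilon)$. Thus
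\[
D_{y_i}\phi(y)=\theta_i\Psi_\epsilon\Big(y_0,\frac{m^y-\epsilon\delta_{y_i}}{1-\epsilon},y_i\Big)+O(\epsilon),
\]
and in the limit $D_{y_i}\phi(y)=\theta_i\Psi(y_0,m^y,y_i)$. This gives \eqref{lions} with $\partial_m\Phi=\Psi$ for simple random variables, and then for all by density. By uniqueness of the derivative, the whole family $\Psi_\epsilon$ converges. Likewise, the continuous extension of $D_x\Phi$ is the derivative in $x$ of the extension of $\Phi$.

(ii) We argue by induction on $k$; the case $k=0$ was treated above. Let $k\ge1$. The function $D_x\Phi$ satisfies the hypothesis with $k-1$. So do the functions $\Psi_\epsilon$, uniformly in $\epsilon$, with $(x,y_1)$ as their Euclidean variable. Indeed, the factor $\epsilon^{-1}$ cancels the weight of the new label in \eqref{atomic}. In particular these functions are uniformly continuous on bounded sets, uniformly in $\epsilon$, and (i) applies. Bounds on weak derivatives pass to locally uniform limits, so $\partial_m\Phi$ also satisfies the hypothesis with $k-1$. The induction hypothesis, applied to $D_x\Phi$ and $\partial_m\Phi$, completes the proof. \qed

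\end{document}
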